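# Early Learning and Memorization in Probability Estimation: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-dimensional logistic model trained on binary outcomes first improves its probability estimates, and later outputs only zeros and ones. Liu et al. (2022) established this using a gradient-flow approximation, random-matrix bounds, the implicit-bias theorem for gradient descent, and the phase transition for linear separability. We give a short, self-contained proof that uses none of these. Memorization follows from one scalar inequality and a telescoping sum. Early learning follows from the sign symmetry of the initialization and an estimate for a single gradient step. Neither argument requires a limit in the dimension or a stability condition on the step size. In a supplement that is not needed for the theorem, we also locate the exact memorization threshold by elementary means.

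## 1. Introduction

*Why do predicted probabilities improve at the start of training? Why do they end up at 0 or 1?* In *Deep Probability Estimation*, Liu et al. (2022) observe both effects in neural networks and prove that both already occur in logistic regression. That result, their Theorem 4.1, motivates their method of calibrating an early-stopped model.

Its proof involves considerable machinery. For early learning, it computes a high-dimensional limit along gradient flow, bounds a second time derivative using random-matrix estimates, and returns to gradient descent through two applications of Grönwall's inequality. For memorization, it invokes the theorems of Soudry et al. (2018) and Candès & Sur (2020), which contain the difficulty.

Our aim is to prove the whole theorem directly from the gradient-descent recursion. We make three contributions:

- We prove memorization by showing that the iterates, divided by a natural clock, converge to the point of the convex hull of the signed data that is nearest the origin. The proof never uses the value of the loss. It applies to every separable dataset, initialization, and step size.
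- We prove early learning in discrete time, for every sample size and dimension, with a quantitative decrease at each step.
- As a supplement, we show that memorization occurs above the Candès–Sur threshold and fails below it, without assuming their theorem.

## 2. Problem Formulation

We use the model of Liu et al. (2022). Let $\sigma(\tau)=(1+e^{-\tau})^{-1}$. The training set consists of $n$ independent pairs $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ with

$$x_i\sim\mathcal N(0,I_p),\qquad \mathbb P(y_i=1\mid x_i)=\sigma(\langle\theta^*,x_i\rangle),\qquad \|\theta^*\|=\gamma>0 .$$

Write $a_i=y_ix_i$. The data are *separable* if some vector has a positive inner product with every $a_i$. The cross-entropy loss $L(\theta)=\frac1n\sum_i\log(1+e^{-\langle\theta,a_i\rangle})$ has gradient

$$\nabla L(\theta)=-\frac1n\sum_{i=1}^n\sigma(-\langle\theta,a_i\rangle)\,a_i=\frac1n\sum_{i=1}^n\Big(\sigma(\langle\theta,x_i\rangle)-\frac{1+y_i}2\Big)x_i. \tag{1}$$

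Training follows $\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)$ with $\eta>0$. The initialization $\theta_0$ is uniform on the sphere of radius $\gamma_0\ge0$ and independent of the data. Accuracy is measured on an independent test point $z\sim\mathcal N(0,I_p)$:

$$R(\theta)=\mathbb E_z\big(\sigma(\langle\theta,z\rangle)-\sigma(\langle\theta^*,z\rangle)\big)^2,\qquad \mathrm{MSE}(k)=\mathbb E\,R(\theta_k).$$

The last expectation is over the data and the initialization.

**Definition 2.1.** The predictor *collapses* if, for almost every $z\in\mathbb R^p$, the limit $\lim_{k\to\infty}\sigma(\langle\theta_k,z\rangle)$ exists and belongs to $\{0,1\}$.

## 3. Early Learning and Memorization

**Theorem 3.1** (Informal; Liu et al., 2022). *Let $n$ and $p$ be large, with $p/n\to\kappa\in(0,\infty)$. Each of the first order $1/\eta$ gradient steps lowers the mean squared error. On the other hand, there is a finite $\kappa^*>0$ such that the predictor collapses with probability tending to one whenever $\kappa>\kappa^*$.*

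Appendix A contains the formal statements and their complete proofs. The ideas are as follows.

**Memorization.** Divergence of $\|\theta_k\|$ is not enough, because the predictions must also stop changing sides. Each update has the form $h_kv_k$, where $h_k>0$ and $v_k$ lies in the convex hull $K$ of the $a_i$. Let $w$ be the point of $K$ nearest the origin, and let $S_k=\sum_{j<k}h_j$. The sigmoid puts most of its weight on examples with small margin, so $\langle\theta_k,v_k-w\rangle$ is bounded above. Expanding a square then gives $\theta_k=S_kw+O(\sqrt{S_k})$. This yields divergence and the limiting direction together.

**Early learning.** A gradient step lowers the error when $\nabla L$ is aligned with $\nabla R$. At initialization, their expected inner product is a sum of four terms. Two vanish under the symmetry $\theta_0\mapsto-\theta_0$, and the other two have a positive sum. After time $t=k\eta$, the expected alignment has changed by only $O(t+\sqrt t)$.

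## 4. Related Work

**Implicit bias.** Soudry et al. (2018) proved that gradient descent with a small step size converges in direction on separable data. Other proofs use risk convergence (Ji & Telgarsky, 2018), the regularization path (Ji et al., 2020), or a dual mirror descent (Ji & Telgarsky, 2021). These analyses rely on descent of the loss. Wu et al. (2023) allow any step size under a nondegeneracy assumption on the support vectors. Wu et al. (2025, Proposition 2.2) state the conclusion for any step size and linearly independent data, referring to earlier techniques. Our contribution to this topic is the proof, rather than the conclusion.

**Perceptron methods.** Our squared-distance recursion is adapted from Ramdas & Peña (2016, Theorem 4), who work in the tradition of Novikoff (1962). They show that the normalized perceptron, which always selects an example of least margin, converges to the nearest point of $K$. We observe that the logistic update makes an adequate selection up to a bounded error. Writing that update as a mass times a convex combination is standard. In particular, Wen et al. (2026, Appendix D.2) combine this representation with an entropy inequality, close in spirit to our inequality (3), to study how long the loss oscillates.

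**Early stopping.** Ji et al. (2021) and Wu et al. (2025) prove calibration guarantees at suitably chosen stopping times. For the step-by-step decrease in Theorem 3.1, the only earlier proof we know is that of Liu et al. (2022). We retain their plan of perturbing from the initialization, and their computation of the mean gradient by Gaussian integration by parts.

**Separability.** The threshold in Appendix B, and the reduction to one signal coordinate, are due to Candès & Sur (2020, Theorems 1 and 2). Their proof uses the approximate kinematic formula of Amelunxen et al. (2014). Lemma B.3 is a special case of known consequences of the conic Crofton formula. We prove it directly by least squares, treating one face at a time as in Amelunxen & Lotz (2017).

## 5. Results and Discussion

Table 1 compares the two proofs. None of the results cited in Section 4 is assumed in our arguments.

**Table 1.** Ingredients of the original proof and their replacements.

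| Step | Liu et al. (2022) | Appendix A |
|---|---|---|
| Initial improvement | Gaussian limit as $p\to\infty$ | Sign symmetry, exact for every $p$ |
| Persistence of the improvement | Gradient flow, its second derivative, two Grönwall estimates | Mean value theorem and Cauchy–Schwarz |
| Size of the gradient | Operator norm of a Gaussian matrix | One chi-squared exponential moment |
| Existence of $\kappa^*$ | Candès–Sur theorem | Linear independence |
| Limit of the predictions | Implicit-bias theorem | One inequality and a telescoping sum |

The formal statements of Liu et al. are their Theorems A.1 and A.2, and each follows from our theorem of the same number. Our early-learning horizon is independent of the step size, and the required sample size does not grow as $\eta\to0$. Their memorization theorem asserts that some finite $\kappa^*$ exists, and Appendix A supplies $\kappa^*=1$. Their proof yields the smaller Candès–Sur value, which they describe as sharp. Appendix B recovers that value and proves that it cannot be lowered.

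## 6. Conclusion

Both stages of training in the logistic model can be read directly from the gradient-descent recursion. Early learning comes from a symmetry of the initialization, and memorization comes from the geometry of a convex hull. We have not optimized the early-learning horizon. Determining the time at which the error is smallest would require a finer analysis.

## References

Amelunxen, D. and Lotz, M. Intrinsic volumes of polyhedral cones: a combinatorial perspective. *Discrete & Computational Geometry*, 2017. arXiv:1512.06033.

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3(3):224–294, 2014.

Candès, E. J. and Sur, P. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 2020. Numbering as in arXiv:1804.09753.

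Ji, Z. and Telgarsky, M. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

Ji, Z. and Telgarsky, M. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021. arXiv:1906.04540.

Ji, Z., Dudík, M., Schapire, R. E., and Telgarsky, M. Gradient descent follows the regularization path for general losses. *COLT*, 2020. arXiv:2006.11226.

Ji, Z., Li, J. D., and Telgarsky, M. Early-stopped neural networks are consistent. arXiv:2106.05932, 2021.

Liu, S., Kaku, A., Zhu, W., Leibovich, M., Mohan, S., Yu, B., Huang, H., Zanna, L., Razavian, N., Niles-Weed, J., and Fernandez-Granda, C. Deep probability estimation. *ICML*, 2022. arXiv:2111.10734.

Novikoff, A. B. J. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

Ramdas, A. and Peña, J. Towards a deeper geometric, analytic and algorithmic understanding of margins. *Optimization Methods and Software*, 2016. Numbering as in arXiv:1406.5311.

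Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 19(70):1–57, 2018.

Wen, H., Wen, K., and Teng, J. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.

Wu, J., Braverman, V., and Lee, J. D. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023. arXiv:2305.11788.

Wu, J., Bartlett, P. L., Telgarsky, M., and Yu, B. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025. arXiv:2502.13283.

## A. Analysis of the Logistic Model

The following two statements make Theorem 3.1 precise.

**Theorem A.1** (Early learning). *There is a constant $c=c(\gamma,\gamma_0)\in(0,1]$ such that, for all $n,p\ge1$, $\eta>0$, and integers $k\ge0$,*

$$(k+1)\eta\le\frac{c^2}{16(3+2p/n)}\quad\Longrightarrow\quad \mathrm{MSE}(k+1)\le\mathrm{MSE}(k)-\frac{c\eta}2 .$$

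*In particular, suppose $p/n\to\kappa\in(0,\infty)$ and set $T^*=c^2/(16(3+4\kappa))$. Once $n$ is large enough that $p/n\le2\kappa$, the sequence $\mathrm{MSE}(k)$ is strictly decreasing on $0\le k\le T^*/\eta$.*

**Theorem A.2** (Memorization). *If the data are separable, the predictor collapses for every $\theta_0$ and every $\eta>0$. In particular, it collapses almost surely when $p\ge n$, so Theorem 3.1 holds with $\kappa^*=1$.*

We treat memorization first.

*Proof of Theorem A.2.* Let $K=\operatorname{conv}\{a_1,\dots,a_n\}$, let $\Delta$ be its diameter, and let $w$ be its point of least norm. Separability gives $w\neq0$, and minimality gives

$$\langle w,v-w\rangle\ge0\qquad\text{for all }v\in K. \tag{2}$$

By (1), $\theta_{k+1}=\theta_k+h_kv_k$, where

$$h_k=\frac\eta n\sum_i\sigma(-\langle\theta_k,a_i\rangle)\in(0,\eta),\qquad v_k=\frac{\sum_i\sigma(-\langle\theta_k,a_i\rangle)\,a_i}{\sum_i\sigma(-\langle\theta_k,a_i\rangle)}\in K .$$

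The sums $S_k=\sum_{j<k}h_j$ tend to infinity. Otherwise $\theta_k$ would converge, and the summable sequence $h_k$ would have a positive limit.

Fix $k$, and write $m_i=\langle\theta_k,a_i\rangle$ and $m=\langle\theta_k,w\rangle$. Since $w\in K$, some $m_i$ is at most $m$, so

$$\sum_i\sigma(-m_i)\ge\sigma(-m)=e^{-m}\sigma(m).$$

For every $i$ we also have $\sigma(-m_i)(m_i-m)\le e^{-m_i}e^{m_i-m}=e^{-m}$. Finally, $m\ge\langle\theta_0,w\rangle$, because $\langle v_j,w\rangle\ge0$ for all $j$ by (2). Hence

$$\langle\theta_k,v_k-w\rangle=\frac{\sum_i\sigma(-m_i)(m_i-m)}{\sum_i\sigma(-m_i)}\le\frac n{\sigma(m)}\le\frac{n}{\sigma(\langle\theta_0,w\rangle)}=:C. \tag{3}$$

Let $r_k=\theta_k-S_kw$, so that $r_{k+1}=r_k+h_k(v_k-w)$. By (2) and (3), $\langle r_k,v_k-w\rangle\le C$. Therefore

$$\|r_{k+1}\|^2\le\|r_k\|^2+(2C+\eta\Delta^2)\,h_k .$$

Summing gives $\|\theta_k-S_kw\|^2\le\|\theta_0\|^2+(2C+\eta\Delta^2)S_k$, so $\theta_k/S_k\to w$. Consequently $\sigma(\langle\theta_k,z\rangle)$ tends to $1$ if $\langle w,z\rangle>0$ and to $0$ if $\langle w,z\rangle<0$. The remaining points $z$ form a hyperplane, which has measure zero.

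When $p\ge n$, the $x_i$, and hence the $a_i$, are almost surely linearly independent. The equations $\langle\theta,a_i\rangle=1$ then have a common solution, so the data are separable. $\square$

For early learning we use two short lemmas. The first shows that training starts in a useful direction.

**Lemma A.3.** *There is $c=c(\gamma,\gamma_0)\in(0,1]$ such that $\mathbb E\langle\nabla R(\theta_0),\nabla L(\theta_0)\rangle\ge c$ for all $n$ and $p$.*

*Proof.* Put $s=\sigma-\frac12$, $\alpha=\langle\theta_0,z\rangle$, and $\beta=\langle\theta^*,z\rangle$. For $\xi\sim\mathcal N(0,1)$, define the positive numbers $\mu_0=\mathbb E\sigma'(\gamma_0\xi)$ and $\mu=\mathbb E\sigma'(\gamma\xi)$. Differentiating $R$, and applying Gaussian integration by parts to (1), we obtain

$$\nabla R(\theta_0)=2\,\mathbb E_z\big[\sigma'(\alpha)(s(\alpha)-s(\beta))z\big],\qquad \mathbb E[\nabla L(\theta_0)\mid\theta_0]=\mu_0\theta_0-\mu\theta^* .$$

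The pairs $(\alpha,\beta)$ and $(-\alpha,\beta)$ have the same law, $s$ is odd, and $\sigma'$ is even. The two cross terms below therefore have mean zero:

$$\begin{aligned}\mathbb E\langle\nabla R(\theta_0),\nabla L(\theta_0)\rangle&=2\,\mathbb E\big[\sigma'(\alpha)(s(\alpha)-s(\beta))(\mu_0\alpha-\mu\beta)\big]\\&=2\mu_0\,\mathbb E[\sigma'(\alpha)\,\alpha s(\alpha)]+2\mu\,\mathbb E[\sigma'(\alpha)\,\beta s(\beta)].\end{aligned}$$

Both remaining terms are nonnegative, since $\tau s(\tau)>0$ for $\tau\ne0$. If $\gamma_0>0$, the first is positive and depends only on $\gamma_0$, because $\alpha\sim\mathcal N(0,\gamma_0^2)$. If $\gamma_0=0$, the second equals $\frac\mu2\mathbb E[\beta s(\beta)]$, which is positive and depends only on $\gamma$. Take $c$ to be the smaller of this positive number and $1$. $\square$

The second lemma bounds all gradients at once, by the usual exponential-moment argument for a maximum.

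**Lemma A.4.** *Let $G=\max_{\varepsilon\in\{\pm1\}^n}\|\frac1n\sum_i\varepsilon_ix_i\|$. Then $\|\nabla L(\theta)\|\le G$ for every $\theta$, and $\mathbb EG^2\le B:=3+2p/n$.*

*Proof.* The coefficients of the $x_i$ in the second sum of (1) lie in $[-1,1]$, so the first claim follows from convexity of the norm. For each $\varepsilon$, the variable $n\|\frac1n\sum_i\varepsilon_ix_i\|^2$ has law $\chi^2_p$, and $\mathbb Ee^{\chi_p^2/4}=2^{p/2}$. By Jensen's inequality,

$$e^{n\mathbb EG^2/4}\le\mathbb Ee^{nG^2/4}\le2^{n+p/2}.$$

Taking logarithms proves the second claim. $\square$

*Proof of Theorem A.1.* We have $|\sigma''|\le\sigma'\le\frac14$. For $q\in[0,1]$, the first two derivatives of $\tau\mapsto(\sigma(\tau)-q)^2$ are thus bounded by $1$ in absolute value. Since $\mathbb E\langle e,z\rangle^2=1$ for every unit vector $e$, it follows that $\|\nabla R\|\le1$ and that $\nabla R$ is $1$-Lipschitz.

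Put $t=(k+1)\eta$, $u=\nabla R(\theta_0)$, and $g_j=\nabla L(\theta_j)$. By Lemma A.4, the segment from $\theta_k$ to $\theta_{k+1}$ lies within distance $tG$ of $\theta_0$. By the mean value theorem, for some $\bar\theta$ on this segment,

$$\frac{R(\theta_k)-R(\theta_{k+1})}\eta=\langle\nabla R(\bar\theta),g_k\rangle\ge\langle u,g_0\rangle+\langle u,g_k-g_0\rangle-tG^2. \tag{4}$$

To bound the middle term, write $g_k-g_0=\frac1n\sum_id_ix_i$, where $d_i=\sigma(\langle\theta_k,x_i\rangle)-\sigma(\langle\theta_0,x_i\rangle)$. Since $0\le\sigma'\le\frac14$, we have $d_i^2\le\frac14d_i\langle x_i,\theta_k-\theta_0\rangle$. Averaging over $i$ gives

$$\frac1n\sum_id_i^2\le\frac14\langle g_k-g_0,\theta_k-\theta_0\rangle\le tG^2 .$$

The vector $u$ is independent of the data, so $\mathbb E\langle u,x_i\rangle^2=\mathbb E\|u\|^2\le1$. By Cauchy–Schwarz,

$$\mathbb E|\langle u,g_k-g_0\rangle|\le\Big(\mathbb E\,\frac1n\sum_id_i^2\Big)^{1/2}\Big(\mathbb E\,\frac1n\sum_i\langle u,x_i\rangle^2\Big)^{1/2}\le\sqrt{tB}.$$

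Now take expectations in (4). Lemma A.3 and the hypothesis $tB\le c^2/16$ yield

$$\frac{\mathrm{MSE}(k)-\mathrm{MSE}(k+1)}\eta\ge c-\sqrt{tB}-tB\ge\frac c2 .\qquad\square$$

This completes the proof of Theorem 3.1.

## B. Location of the Memorization Threshold

This supplement identifies the best value of $\kappa^*$. Define $V\in\mathbb R^n$ by $V_i=\langle\theta^*,a_i\rangle/\gamma$. Its entries are independent, with density $2\varphi(v)\sigma(\gamma v)$, where $\varphi$ is the standard normal density. Let $Z\sim\mathcal N(0,I_n)$ be independent of the data. The Candès–Sur threshold is

$$\kappa_c(\gamma)=\min_{t\in\mathbb R}\mathbb E(Z_1-tV_1)_+^2 .$$

**Theorem B.1.** *Let $\eta>0$ and $p/n\to\kappa$. The probability of collapse tends to $1$ if $\kappa>\kappa_c(\gamma)$, and to $0$ if $\kappa<\kappa_c(\gamma)$.*

We work on the probability-one event that every collection of at most $p$ of the $a_i$ is linearly independent. As before, $K$ denotes the convex hull of the $a_i$.

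**Lemma B.2.** *The predictor collapses if and only if $0\notin K$.*

*Proof.* If $0\notin K$, the data are separable by (2), and Theorem A.2 applies.

Suppose $0\in K$. By Carathéodory's theorem in a supporting hyperplane, each boundary point of $K$ is a convex combination of at most $p$ of the $a_i$. Hence $0$ is an interior point, and there is $\rho>0$ with $\min_i\langle\theta,a_i\rangle\le-\rho\|\theta\|$ for every $\theta$. The quantity $\tau\sigma(-\tau)$ is always at most $1$, and is at most $\tau/2$ when $\tau\le0$. By (1),

$$\|\theta_{k+1}\|^2\le\|\theta_k\|^2+2\eta\Big(1-\frac{\rho\|\theta_k\|}{2n}\Big)+\eta^2G^2 .$$

The norm thus decreases outside a fixed ball, and each step has length at most $\eta G$. The iterates are bounded, so no prediction tends to $0$ or $1$. $\square$

For a matrix $M$ with $n$ rows, let $\mathcal C(M)=\{\lambda\in\mathbb R^n:\lambda\ge0,\ M^\top\lambda=0\}$. The optimality conditions for Euclidean projection state that

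$$\lambda\text{ is the projection of }U\text{ onto }\mathcal C(M)\iff M^\top\lambda=0\ \text{ and }\ \lambda=(U-Mb)_+\text{ for some }b. \tag{5}$$

**Lemma B.3.** *Let $N$ be the number of positive coordinates of the projection of $Z$ onto $\mathcal C(V)$. Then*

$$\mathbb P(N>p)\le\mathbb P(0\in K)\le2\,\mathbb P(N>p).$$

*Proof.* Rotate coordinates so that $\theta^*=\gamma e_1$. The matrix with rows $a_i$ is then $A=[V,W]$, where $W$ is a standard Gaussian $n\times(p-1)$ matrix independent of $V$. Let $\lambda$ be the projection of $Z$ onto $\mathcal C(A)$.

We have $0\in K$ exactly when $\mathcal C(A)$ contains some $\lambda'\ne0$. In that case $\lambda\ne0$ whenever $\langle Z,\lambda'\rangle>0$, which has conditional probability $\frac12$. Thus

$$\mathbb P(\lambda\ne0)\le\mathbb P(0\in K)\le2\,\mathbb P(\lambda\ne0).$$

By linear independence, a nonzero $\lambda$ has more than $p$ positive coordinates. Condition on $V$, and fix an index set $J$ with $|J|>p$. Let $D$ be the set of vectors whose projection onto $\mathcal C(V)$ has support $J$. It suffices to prove

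$$\mathbb P(\operatorname{supp}\lambda=J)=\mathbb P(Z\in D), \tag{6}$$

since summing over $J$ and averaging over $V$ then gives $\mathbb P(\lambda\ne0)=\mathbb P(N>p)$.

Let $F$ be the space of vectors supported in $J$ and orthogonal to $V$, so $\dim F\ge p$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projectors onto $F$ and $F^\perp$. By (5), $U\in D$ if and only if both of the following hold:

- $\Pi U$ is positive on $J$.
- $\Pi^\perp U=tV-\nu$ for some $t\in\mathbb R$ and some $\nu\ge0$ that vanishes on $J$.

In that case the projection of $U$ onto $\mathcal C(V)$ is $\Pi U$. Note that membership in $D$ depends only on the directions of $\Pi U$ and $\Pi^\perp U$.

Applying (5) to $A$, we see that $\operatorname{supp}\lambda=J$ if and only if some vector $U=Z-Wb$ satisfies $U\in D$ and $W^\top\Pi U=0$. The last equation almost surely determines $b$ as the least-squares coefficient of $\Pi Z$ on the $p-1$ columns of $\Pi W$. Take this $b$.

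The residual $\Pi U$ is almost surely nonzero, and its law is invariant under orthogonal maps of $F$. Given $(\Pi Z,\Pi W)$, the vector $\Pi^\perp U$ is $\sqrt{1+\|b\|^2}$ times a standard Gaussian vector in $F^\perp$. The directions of $\Pi U$ and $\Pi^\perp U$ are therefore independent and uniform, just like those of $\Pi Z$ and $\Pi^\perp Z$. This proves (6). $\square$

*Proof of Theorem B.1.* By the two lemmas, it suffices to show that $N/n\to\kappa_c(\gamma)$ in probability. By (5), $N=\#\{i:Z_i>\hat tV_i\}$, where $\hat t$ is a zero of the nonincreasing function

$$\psi_n(t)=\frac1n\sum_iV_i(Z_i-tV_i)_+ .$$

Its mean $\psi$ satisfies $\psi'(t)=-\mathbb E[V_1^2\mathbf 1\{Z_1>tV_1\}]<0$. Since $V_1$ takes both signs, $\psi(t)\to\mp\infty$ as $t\to\pm\infty$. Hence $\psi$ has a unique zero $t^*$.

Fix $\epsilon>0$. By the law of large numbers, $\psi_n(t^*-\epsilon)>0>\psi_n(t^*+\epsilon)$ with probability tending to one. On that event $|\hat t-t^*|<\epsilon$, so

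$$\#\{i:Z_i-t^*V_i>\epsilon|V_i|\}\le N\le\#\{i:Z_i-t^*V_i>-\epsilon|V_i|\}.$$

Applying the law of large numbers again and letting $\epsilon\to0$, we get $N/n\to\mathbb P(Z_1>t^*V_1)$ in probability.

Finally, $-2\psi$ is the derivative of $t\mapsto\mathbb E(Z_1-tV_1)_+^2$, so $t^*$ minimizes this function. Gaussian integration by parts in $Z_1$ gives

$$\kappa_c(\gamma)=\mathbb E\big[Z_1(Z_1-t^*V_1)_+\big]-t^*\psi(t^*)=\mathbb P(Z_1>t^*V_1).\qquad\square$$
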